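# Candidate Pools for the Balanced Facility Location Problem: The Worst-Case Cost of Outdated Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** The greedy heuristics of Schmidt and Singh [13] for the Balanced Facility Location Problem re-evaluate, in each iteration, only the $n_c$ facilities that looked best when last evaluated. We ask what this shortcut costs in the worst case. For `open greedy`, we assume exact evaluations of a fractional relaxation that may leave users unassigned, and we measure the gain over opening no facility. Suppose $B$ of $n$ facilities are opened and $n\le\rho Bn_c$, where $0<\rho\le1$. The worst-case ratio over all such instances and pool sizes is exactly
$$1-\frac1{E(\rho)},\qquad\text{where } E(\rho)=\sum_{0\le k\le 1/\rho}\frac{(1-k\rho)^k}{k!}.$$
The guarantee extends to every normalized monotone submodular function. For `close greedy`, we analyze the published algorithm, with binary assignments and the original objective, under sufficient capacity. Its output is at most $1+2/n_c$ times its starting objective plus the $n-B$ smallest capacities. The coefficient $1+2/n_c$ is best possible for every $n_c$.

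**Keywords** facility location · lazy greedy · submodular functions · worst-case analysis · delay equation

**Mathematics Subject Classification** 90C27 · 90C59 · 68W25

## 1 Introduction

The Balanced Facility Location Problem (BFLP) was introduced by Schmitt and Singh [14] to plan closures of recycling centers. It has users $i\in I$ with populations $U_i>0$, facilities $j\in J$ with capacities $C_j>0$, preferences $0<P_{ij}<1$, and a budget $1\le B\le n=|J|$. With $W_{ij}=U_iP_{ij}$, it reads
$$z^*=\min\ \sum_{j\in J}\frac{(C_j-L_j)^2}{C_j}\quad\text{s.t.}\quad L_j=\sum_{i\in I}W_{ij}x_{ij}\le C_j,\quad \sum_{j\in J}x_{ij}=1,\quad x_{ij}\in\{0,1\},\tag{1}$$
where at most $B$ facilities may receive users.

Schmidt and Singh [13] prove that model (1) is $\mathcal{NP}$-hard and propose two heuristics. `open greedy` opens one facility per iteration, and `close greedy` closes one. Both evaluate every facility in the first iteration and store the results. Each later iteration re-evaluates only the $n_c$ facilities with the best stored values and commits to the best member of this *pool*. Pools of size five work well in their experiments, even with more than a thousand facilities, and they leave an explanation to future work. We ask a quantitative question: *how much can be lost by acting on outdated values, as a function of the pool size?*

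Several earlier methods are close to this rule. Evaluating only a few candidate sites per iteration goes back to Kuehn and Hamburger [6]. For monotone submodular functions, the full greedy algorithm has ratio $1-1/e$ [12]. Minoux's lazy greedy algorithm [9] also stores old values, but it keeps re-evaluating until it has certified the best element. It thus retains the greedy ratio and may need $\Theta(nB)$ evaluations. The rule of [13] stops after $n_c$ evaluations and must commit even when the whole pool turns out to be worthless.

A ratio of $1-1/e-\varepsilon$ is attainable with $O(n\log(1/\varepsilon))$ evaluations by random pools [4,10]. Deterministically, $O(n/\varepsilon)$ evaluations suffice [7,8], using an estimate of the optimum and the decreasing thresholds of [2]. The ratio $1-1/e$ itself requires superlinearly many deterministic evaluations [1]. The analyses of these algorithms show that each step is nearly greedy, at least in expectation. This fails for the rule of [13], and we know of no earlier guarantee for it.

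Our contributions are as follows.

(i) We determine the exact worst-case gain ratio of `open greedy` with exact relaxed evaluations, in terms of $\rho=n/(Bn_c)$ (Theorems 3.1 and 3.2).

(ii) In the same setting, and as $B,n_c\to\infty$, no deterministic pool rule that sees only its evaluations has a better ratio than the rule of [13] with twice the pool size (Theorem 3.3).

(iii) Under sufficient capacity, we bound the output of `close greedy` with a coefficient $1+2/n_c$ that is independent of $n$ and best possible. Started from `relaxation rounding`, the algorithm is then a $(3+4/n_c)$-approximation for model (1) (Theorems 4.1 and 4.2).

Section 2 collects definitions and two auxiliary results. Sections 3 and 4 treat the two algorithms. Section 5 discusses the choice of $n_c$, and Section 6 concludes.

## 2 Background

**Definition 2.1** ([13]) An instance has *sufficient capacity* if $C_j\ge\sum_{i\in I}W_{ij}$ for all $j\in J$.

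Let $\phi_j(L)=2L-L^2/C_j$. The objective of model (1) equals $\sum_jC_j-\sum_j\phi_j(L_j)$, and we call $\sum_j\phi_j(L_j)$ the *gain*. Measuring a location heuristic against such a reference value follows [5].

**Definition 2.2** The *relaxed gain* of $S\subseteq J$ is
$$F(S)=\max\Big\{\sum_{j\in S}\phi_j(L_j):\ L_j=\sum_iW_{ij}x_{ij}\le C_j,\ \ \sum_{j\in S}x_{ij}\le1,\ \ x\ge0\Big\}.$$
We write $F^*=\max_{|S|\le B}F(S)$.

Evaluating $F$ is a convex quadratic program, and $F^*$ bounds the gain of every feasible solution of model (1). Singh [16] shows that the value function with binary assignments is in general neither submodular nor supermodular, and identifies regimes in which a relaxation restores supermodularity of the cost. For $F$, the standard lattice argument [17] applies without further assumptions.

**Proposition 2.1** *The function $F$ is nondecreasing and submodular, and $F(\emptyset)=0$.*

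*Proof.* Only submodularity needs an argument. Dualizing the user constraints gives
$$F(S)=\min_{p\ge0}\ \sum_ip_i+\sum_{j\in S}\psi_j(p),\qquad \psi_j(p)=\max_{i\in I}\ \max_{0\le L\le C_j}\Big\{\phi_j(L)-\frac{p_iL}{W_{ij}}\Big\}.$$
Each $\psi_j$ is a maximum of nonincreasing functions of single coordinates. With $\wedge$ and $\vee$ denoting the coordinatewise minimum and maximum, it follows that
$$\psi_j(p\wedge p')=\max\{\psi_j(p),\psi_j(p')\},\qquad \psi_j(p\vee p')\le\min\{\psi_j(p),\psi_j(p')\}.$$
Let $p$ and $p'$ be optimal for $S$ and $S'$. Use $p\vee p'$ for $S\cup S'$ and $p\wedge p'$ for $S\cap S'$. Comparing terms gives $F(S\cup S')+F(S\cap S')\le F(S)+F(S')$. □

**Definition 2.3** A *pool rule* starts from $S_0=\emptyset$ and runs for $B$ iterations. In iteration $s$, it evaluates $F(S_{s-1}\cup\{j\})-F(S_{s-1})$ for the facilities $j$ in a pool of unopened facilities, and opens one of them to obtain $S_s$. The first pool is $J$, and later pools have at most $n_c$ members. The rule learns about $F$ only through these evaluations.

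The *stored-value rule* keeps the latest evaluation of each facility. Its pool consists of the $n_c$ unopened facilities with the largest stored values, or all of them if fewer remain. It opens a pool member with the largest new value.

The stored-value rule is `open greedy` [13, Algorithm 3] with $F$ in place of its heuristic evaluation. Its performance is governed by the classical solution of a linear delay equation, see, e.g., [3]. For $0<\rho\le1$ and $0\le y\le1$, let
$$u_\rho(y)=1+\sum_{k\ge1}\frac{(y-k\rho)_+^k}{k!},\qquad E(\rho)=u_\rho(1).$$

**Lemma 2.1** *The following statements hold.*

*(a) $u_\rho(y)=1+\int_0^{(y-\rho)_+}u_\rho$.*

*(b) If $w$ is continuous and $w(y)\ge w(0)+\int_0^{(y-\rho)_+}w$ on $[0,1]$, then $w\ge w(0)u_\rho$.*

*(c) $E$ is nonincreasing and $2e$-Lipschitz, and $1/E(\rho)\le e^{-(1-\rho)^2}\le 1/e+\rho$.*

*Proof.* Termwise integration gives (a). Induction over the intervals $[k\rho,(k+1)\rho]$ gives (b).

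The $k$th term of $E$ is nonincreasing and $(k^2/k!)$-Lipschitz in $\rho$, and these constants sum to $2e$. Next, let $v(y)=e^{(1-\rho)(y-\rho)}$. Then $v\le1$ on $[0,\rho]$, and $v'(y)\le v(y-\rho)$ because $(1-\rho)e^\rho\le1$. Hence $v(y)\le1+\int_0^{(y-\rho)_+}v$, and the same induction gives $v\le u_\rho$. Setting $y=1$ proves the first inequality in (c). The second holds because $e^{-(1-\rho)^2}$ has derivative at most $\sqrt{2/e}<1$. □

## 3 The open greedy algorithm

### 3.1 A guarantee

A single iteration can be arbitrarily poor. However, a poor iteration permanently lowers $n_c$ stored values, which limits how often it can happen at any given scale.

**Theorem 3.1** *If $n\le\rho Bn_c$ with $0<\rho\le1$, then the stored-value rule satisfies*
$$F(S_B)\ge\Big(1-\frac1{E(\rho)}\Big)F^*.$$
*This holds for every nondecreasing submodular $F$ with $F(\emptyset)=0$.*

*Proof.* Let $g_s=F(S_s)-F(S_{s-1})$. Let $M_s$ be the largest stored value in $J\setminus S_{s-1}$ after the evaluations of iteration $s$. By submodularity, stored values never increase, and they bound the current marginal gains from above. Thus $M_s$ is nonincreasing and
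$$BM_s\ge F^*-F(S_{s-1}).\tag{2}$$

Fix $\theta\ge0$, and call iteration $s$ *bad* if $g_s\le\theta<M_s$. In a bad iteration, some unopened facility outside the pool has a stored value above $\theta$. So the pool has $n_c$ members, all with stored values above $\theta$ before the iteration and at most $\theta$ after it. The pools of the bad iterations are therefore disjoint, and there are at most $n/n_c\le\rho B$ bad iterations.

For $x\in(0,1]$, let $g(x)=Bg_{\lceil Bx\rceil}$ and $M(x)=BM_{\lceil Bx\rceil}$. Let $H(x)=F^*-\int_0^xg$. Inequality (2) gives $M\ge H$. By the count above, the set $\{g\le\theta<M\}$ has measure at most $\rho$ for every $\theta\ge0$. For $x\le1-\rho$, we obtain
$$\big|\{y\in(x,1]:g(y)>\theta\}\big|\ \ge\ \Big(\big|\{y\in(x,1]:M(y)>\theta\}\big|-\rho\Big)_+=\ \big|\{y\in(x+\rho,1]:M(y)>\theta\}\big|,$$
where the equality holds because $M$ is nonincreasing. Integrating over $\theta$ yields
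$$H(x)-H(1)=\int_x^1g\ \ge\int_{x+\rho}^1M\ \ge\int_{x+\rho}^1H .$$
For $x>1-\rho$, we have $H(x)\ge H(1)$. So $w(y)=H(1-y)$ satisfies the hypothesis of Lemma 2.1(b), and
$$F^*=w(1)\ge E(\rho)\,w(0)=E(\rho)\big(F^*-F(S_B)\big).\qquad\square$$

By Lemma 2.1(c), the choice $n_c=\lceil n/(\varepsilon B)\rceil$ gives the ratio $1-1/e-\varepsilon$ with at most $n/\varepsilon+2n$ evaluations. This matches the order of [7,8] without thresholds or an estimate of the optimum.

When users are small, little is lost in returning to binary assignments.

**Corollary 3.1** *Suppose in addition that $W_{ij}\le\omega C_j$ for all $i,j$, where $\omega<1$. Then a binary assignment to $S_B$ that respects the capacities and has gain at least $(1-\omega)^2(1-1/E(\rho))F^*$ can be found in polynomial time. It may leave users unassigned. Under sufficient capacity, it can be completed without loss.*

*Proof.* We use the rounding theorem of Shmoys and Tardos [15]: a fractional assignment can be rounded in polynomial time so that a given linear profit does not decrease and each load $L_j$ grows by at most $\max_iW_{ij}$.

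Scale an optimal solution for $F(S_B)$ by $1-\omega$, call its loads $\bar L_j$, and send unassigned fractions to a dummy facility of zero profit. Round with profit $a_j=2-\omega-\bar L_j/C_j$ per unit of load. The new loads satisfy $L_j\le\bar L_j+\omega C_j\le C_j$, so $\phi_j(L_j)\ge a_jL_j$. Since $\phi_j$ is concave and $\phi_j(\bar L_j)\ge\bar L_j$,
$$\sum_j\phi_j(L_j)\ge\sum_ja_j\bar L_j=\sum_j\big(\phi_j(\bar L_j)-\omega\bar L_j\big)\ge(1-\omega)^2F(S_B).$$
Under sufficient capacity, the remaining users fit anywhere, and adding them cannot lower the gain. □

### 3.2 A matching instance

One might expect that the worst case simply wastes $\rho B$ iterations, which would give the ratio $1-e^{\rho-1}$. The true ratio is smaller. Outdated values can make the rule fall short of the best available gain throughout the run and also waste its last iterations.

**Theorem 3.2** *Let $0<\rho\le1$, and suppose that $m=\lfloor\sqrt{\min\{B,n_c\}}\rfloor\ge10/\rho$. For every $n\ge\lfloor\rho Bn_c\rfloor$, there is a BFLP instance with $n$ facilities and sufficient capacity on which the stored-value rule encounters no ties and*
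$$\frac{F(S_B)}{F^*}\le1-\frac1{E(\rho)}+\frac{64}m .$$

*Proof.* We first prescribe the outcome of every evaluation and analyze the resulting run. We then build an instance that produces this run.

*Step 1: the prescribed values.* Let $d=\lfloor\rho m\rfloor-9\ge1$, $\sigma=d/m$ and $b=\lceil B/m\rceil$. Define
$$h_k=u_\sigma(1-k/m)\quad(0\le k\le m),\qquad\gamma_0=h_0,\qquad\gamma_k=m(h_{k-1}-h_k)\quad(1\le k\le m).$$
By Lemma 2.1(a), $h_{k+d}\le\gamma_k\le h_{k+d-1}$ for $1\le k\le m-d$, and $\gamma_k=0$ for $k>m-d$. Hence $\gamma_k$ is nonincreasing, and for $1\le k\le m$,
$$\gamma_k\le h_k,\qquad \gamma_{\max\{0,\,k-d-1\}}\ge h_{k-1}.\tag{3}$$

There are $2B$ *special* facilities, and all others are *ordinary*. Ties are broken by a fixed order that lists the ordinary facilities first. In iteration 1, every facility has value $h_0$.

For $s\ge2$, let $q$ be the number of ordinary facilities opened in iterations $2,\dots,s-1$. Iteration $s$ lies in *block* $k$ if $(k-1)b\le q<kb$. In this iteration, an ordinary facility has value $\gamma_k$, and a special facility has value
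$$h_{k-1}-\big(q-(k-1)b\big)\frac{\gamma_k}{mb}\ \in[h_k,h_{k-1}].$$
We have $h_{k-1}>\gamma_k$. Indeed, either $\gamma_k=0<h_{k-1}$, or $h_{k-1}>h_k\ge\gamma_k$.

*Step 2: special facilities are rarely evaluated.* Consider the following property.

(P) Each iteration of block $k$ starts with at least $n_c$ unopened ordinary facilities whose stored values are at least $h_{k-1}$.

We claim that, as long as (P) holds, at most $6B/m$ iterations after the first have a special facility in their pool.

A special facility evaluated in block $k$ stores a value of at most $h_{k-1}$. By (P), it is not evaluated again in that block. Thus at most $2Bm/n_c\le2B/m$ pools consist of special facilities only.

To count the pools that contain both kinds, define the *level* of an iteration as the largest stored value of an unopened ordinary facility at its start. The level is nonincreasing and lies in $\{\gamma_0,\dots,\gamma_m\}$. So the iterations split into at most $2m$ stretches with constant block and level.

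Consider a mixed pool in an iteration that is not the last of its stretch. The level is at least $h_{k-1}>\gamma_k$ and does not change, so an ordinary facility at this level stays outside the pool. The special members of the pool are therefore exactly the unopened special facilities stored above the level. Afterwards, none is stored above the level. Hence this happens at most once per stretch, and each stretch has at most two mixed pools. There are at most $4m\le4B/m$ mixed pools in total, which proves the claim.

Suppose that (P) first fails at an iteration of block $k$. By (3), an ordinary facility stores a value below $h_{k-1}$ only if it was evaluated in one of the blocks $k-d,\dots,k$. By the claim, the number of earlier iterations in these blocks is at most
$$(d+1)b+6B/m\le(d+8)B/m .$$
At least $n-3B$ ordinary facilities are unopened. The number of them that store at least $h_{k-1}$ is thus at least
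$$\rho Bn_c-1-3B-\frac{(d+8)Bn_c}m\ \ge\ \frac{Bn_c}m-1-3B\ \ge\ n_c,$$
where we use $B,n_c\ge m^2$ and $m\ge10$. This is a contradiction, so (P) always holds.

We add up the first iteration, the later ordinary openings and the special openings. Since $h_m=1$, the total gain is at most
$$h_0+mb(h_0-1)+\frac{6B}mh_0\ \le\ Bh_0\Big(1-\frac1{E(\sigma)}+\frac8m\Big).\tag{4}$$

*Step 3: a set system.* Let $v_j(s)$ be the prescribed value of facility $j$ in iteration $s$, and let $g_s$ be the value of the facility opened then. For $s<B$, the drop $v_j(s)-v_j(s+1)$ lies in $[0,g_s]$. For a special facility, it is at most $g_s/B$.

Take disjoint intervals $Y_1,\dots,Y_B$ of lengths $g_1,\dots,g_B$. Let $t_j$ be the iteration in which $j$ is opened, with $t_j=B$ if it is never opened. For each $s<t_j$, facility $j$ covers a subinterval of $Y_s$ of length $v_j(s)-v_j(s+1)$. If $j$ is opened, it also covers $Y_{t_j}$. Otherwise, it also covers a private interval of length $v_j(B)$.

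The facilities opened before iteration $s$ cover exactly $Y_1\cup\dots\cup Y_{s-1}$. So an unopened facility $j$ would add the length $v_j(s)$, as prescribed. At least $B$ special facilities are never opened. For $B$ of them, we choose pairwise disjoint subintervals of each $Y_s$. Together, these cover the length $Bh_0$.

Finally, we give each facility another private interval. Its length is arbitrarily small and strictly decreasing along the tie-breaking order. The run is unchanged, and all its comparisons are now strict.

*Step 4: the BFLP instance.* Cut the intervals at all endpoints, and make each piece of positive length a user whose population is that length. Set $P_{ij}=1/2$ if $j$ covers $i$, and $P_{ij}=\eta$ otherwise. Let $C_j=\lceil1/\eta\rceil$. As $\eta\to0$, each $F(S)$ tends to the length covered by $S$. For small $\eta$, the capacities are sufficient and all the strict comparisons are preserved.

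Since $\rho-\sigma\le10/m$ and $E\ge1$, Lemma 2.1(c) gives $1/E(\sigma)\ge1/E(\rho)-55/m$. Together with (4), this proves the theorem once the perturbations are small enough. □

**Corollary 3.2** *For $0<\rho\le1$, the infimum of $F(S_B)/F^*$ under the stored-value rule, over all BFLP instances and pool sizes with $n\le\rho Bn_c$, equals $1-1/E(\rho)$.*

### 3.3 Other pool rules

We next bound what a different choice of pools could achieve. The proof adds duplicate facilities to an adversary argument in the style of Nemhauser and Wolsey [11].

**Theorem 3.3** *Let $r$ be an integer with $0\le r<B$ and $rn_c\le n-2B$, and let $\varepsilon>0$. For every deterministic pool rule, there is a BFLP instance with sufficient capacity on which*
$$F(S_B)\le\big(1-(1-1/B)^{B-r}+\varepsilon\big)F^* .$$

*Proof.* The users are the vectors $(i_0,\dots,i_{B+1})\in\{1,\dots,B\}^{B+2}$, each with population one. A facility with label $(a,t)$ covers the users with $i_a=t$. Preferences and capacities are as in Step 4, with $\eta$ fixed in advance.

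Suppose that distinct labels in a set $S$ use distinct coordinates. By symmetry, $F(S)$ then depends only on which members of $S$ share a label. We can therefore assign labels while the rule runs.

The facility opened first receives the label $(1,1)$, as does every facility evaluated in iterations $2,\dots,r+1$. Afterwards, an unlabeled facility is evaluated as if it had a coordinate of its own. If it is opened, it receives a label $(a,1)$ with a new $a\in\{2,\dots,B\}$. At least $B$ facilities remain unlabeled at the end. We label $B$ of them $(0,1),\dots,(0,B)$, and the rest $(B+1,1)$.

Each evaluated set consists of the open facilities and one more, so all answers agree with the final instance. The set $S_B$ has at most $B-r$ distinct labels, on distinct coordinates. It covers at most a fraction $1-(1-1/B)^{B-r}$ of the users, while the labels $(0,t)$ cover all of them. There are finitely many labelings, so a small enough $\eta$ proves the claim. □

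For $n=\lfloor\rho Bn_c\rfloor$ and $B,n_c\to\infty$, the best such bound tends to $1-e^{\rho-1}$. Lemma 2.1(c) gives
$$1-\frac1{E(\rho/2)}\ \ge\ 1-e^{-(1-\rho/2)^2}\ \ge\ 1-e^{\rho-1}.$$
In this limit, doubling the pool of the stored-value rule is at least as good as replacing it by any other deterministic pool rule.

## 4 The close greedy algorithm

We now analyze `close greedy improved` [13, Algorithm 2] with its own evaluation procedure and the objective of model (1). Submodularity is not available here. We assume sufficient capacity, and that each user breaks ties between equally preferred facilities in a fixed order.

The algorithm starts with all facilities open and a binary assignment of objective value $Z_0$. It runs for $K=n-B$ iterations. To evaluate an open facility $j$ in iteration $t$, it computes the change $\delta_j(t)$ in the objective when $j$ closes and each of its users moves to the most preferred remaining facility. Under sufficient capacity, this is exactly [13, Procedure 4].

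After the first iteration, the pool consists of the $n_c$ open facilities with the smallest stored values. The member with the smallest new value is closed. A final reassignment is accepted only if it lowers the objective. We denote the objective value of the output by $\bar z$.

The values $\delta_j(t)$ can move in both directions, but their total upward movement is small. Let $t_j$ be the iteration in which $j$ closes, with $t_j=K+1$ if it stays open. The index $K+1$ refers to the state after the last closure.

**Lemma 4.1** *Under sufficient capacity,* $\ \sum_{j\in J}\sum_{t<\min\{t_j,K\}}\big(\delta_j(t+1)-\delta_j(t)\big)_+\le2Z_0$.

*Proof.* For an open facility $l$, let $D_l(t)$ be its unused capacity at the start of iteration $t$, and let $c_l(t)=D_l(t)^2/C_l$. Both are nonincreasing while $l$ is open, since users leave only closing facilities.

For open $j\ne l$, let $X_{jl}(t)$ be the set of users at $j$ who would move to $l$ if $j$ closed. Define
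$$w_{jl}(t)=\sum_{i\in X_{jl}(t)}W_{il},\qquad b_{jl}(t)=\frac{2D_l(t)w_{jl}(t)-w_{jl}(t)^2}{C_l}.$$
Then $b_{jl}(t)$ is the amount by which closing $j$ would lower $c_l$. It is nonnegative because $w_{jl}(t)\le D_l(t)$. Once $l$ is closed, we set $X_{jl}=\emptyset$ and $b_{jl}=0$. Thus
$$\delta_j(t)=C_j-c_j(t)-\sum_{l\ne j}b_{jl}(t).\tag{5}$$

While $j$ and $l$ are both open, $X_{jl}$ only grows. An increase of $w_{jl}$ by $\Delta$ raises $b_{jl}$ by at most $2D_l(1)\Delta/C_l$, and a decrease of $D_l$ cannot raise it. Let $\bar w_{jl}=\max_{t\le t_j}w_{jl}(t)$. The initial value of $b_{jl}$ plus all its increases is then at most $2D_l(1)\bar w_{jl}/C_l$. So its decreases sum to at most $2D_l(1)\bar w_{jl}/C_l-b_{jl}(t_j)$. By (5), the sum in the lemma is at most
$$\sum_j\big(c_j(1)-c_j(t_j)\big)-\sum_j\sum_{l\ne j}b_{jl}(t_j)+\sum_l\frac{2D_l(1)}{C_l}\sum_{j\ne l}\bar w_{jl}.\tag{6}$$

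The cost of an open facility $l$ falls only when some $j$ closes, and it then falls by $b_{jl}(t_j)$. Hence the first sum in (6) is at most the second.

For the third sum, fix $l$. A user in $X_{jl}(t)$ stays at $j$ until $j$ closes. If $l$ is still open, the user then moves to $l$ and stays there until $l$ closes. So each user appears in the sets $X_{jl}(\cdot)$ for at most one $j$, and a user who starts at $l$ appears in none. Sufficient capacity now gives $\sum_{j\ne l}\bar w_{jl}\le D_l(1)$. Therefore (6) is at most $2\sum_lD_l(1)^2/C_l=2Z_0$. □

We also need a bound on $Z_0$. Under sufficient capacity, `relaxation rounding` [13, Procedure 2] solves the continuous relaxation and sends each user to a facility with the largest $x_{ij}$. We run it with all facilities available to every user, i.e., $n_r=n$.

**Lemma 4.2** *Under sufficient capacity, `relaxation rounding` with all facilities open gives $Z_0\le2z^*$.*

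*Proof.* Let $x$ be the fractional optimum. Let $D_j$ and $D_j'$ be the unused capacities before and after rounding. We have
$$D_j=\Big(C_j-\sum_iW_{ij}\Big)+\sum_iW_{ij}(1-x_{ij}),$$
and the first term is nonnegative. A user who is not sent to $j$ has $x_{ij}\le1/2$. Hence $D_j'\le2D_j$.

The capacity constraints are redundant. By optimality, $x_{ij}>0$ only if $W_{ij}D_j/C_j$ equals $p_i=\max_lW_{il}D_l/C_l$. The rounded assignment uses only such pairs, so
$$\sum_j\frac{D_jD_j'}{C_j}=\sum_jD_j-\sum_ip_i=\sum_j\frac{D_j^2}{C_j}\le z^*.$$
Thus $Z_0=\sum_j(D_j')^2/C_j\le2\sum_jD_jD_j'/C_j\le2z^*$. □

Let $C_{(1)}\le\dots\le C_{(n)}$ be the sorted capacities, and let $\Gamma=C_{(1)}+\dots+C_{(K)}$. Every feasible solution closes at least $K$ facilities, so $\Gamma\le z^*$.

**Theorem 4.1** *Under sufficient capacity, for every starting assignment and every $n_c\ge1$,*
$$\bar z\le\Big(1+\frac2{n_c}\Big)Z_0+\Gamma .$$
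*If the starting assignment is that of Lemma 4.2, then $\bar z\le(3+4/n_c)z^*$.*

*Proof.* Let $j_t$ be the facility closed in iteration $t$. At the start of this iteration, one of the $t$ smallest facilities is open. By (5), all its evaluations are at most $C_{(t)}$.

Suppose that $\delta_{j_t}(t)>C_{(t)}$. Then this small facility is outside the pool. So the pool has $n_c$ members, and each of their stored values rises from at most $C_{(t)}$ to at least $\delta_{j_t}(t)$. The stored values of $j$ form a subsequence of $\delta_j(\cdot)$, so Lemma 4.1 bounds their total rise. Hence
$$n_c\sum_t\big(\delta_{j_t}(t)-C_{(t)}\big)_+\le2Z_0.$$
The first claim follows from $\bar z\le Z_0+\sum_t\delta_{j_t}(t)$. The second follows from Lemma 4.2 and $\Gamma\le z^*$. □

**Theorem 4.2** *For every $n_c\ge1$ and $\varepsilon>0$, there is an instance with sufficient capacity such that, with the starting assignment of Lemma 4.2,*
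$$\Gamma\le\varepsilon Z_0,\qquad z^*\le(1+\varepsilon)Z_0,\qquad\bar z\ge\Big(1+\frac2{n_c}-\varepsilon\Big)Z_0 .$$

*Proof.* Let $r$ be large, $N=rn_c$ and $K=r+1$. We first allow zero weights. There are three kinds of facilities:

- $N$ *home* facilities of capacity 2, each with its own user of weight 2;
- one *spare* facility of capacity $N$, at which each of these $N$ users has weight 1;
- $r+1$ *small* facilities of capacity $2/N$, each with its own user of weight $2/N$.

All other weights are zero. The unique fractional optimum places two thirds of each of the first $N$ users at home, and the other users entirely at their small facilities. Rounding thus leaves only the spare facility empty, and $Z_0=N$.

The first evaluations are $0$ for the spare facility, $1/N$ for a home facility and $2/N$ for a small facility. The spare facility is closed. Closing a home facility now costs 2, but its stored value is still $1/N$. Each of the next $r$ pools consists of $n_c$ home facilities that have not yet been re-evaluated, and one of them is closed. The closed capacity alone gives
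$$\bar z\ge N+2r=(1+2/n_c)Z_0.$$
In contrast, closing the spare facility and $r$ small facilities costs at most $N+2$. Also $\Gamma\le4$.

Finally, replace the zero weights by a small rational $\eta>0$, and set $C_j=\sum_iW_{ij}$ and $U_i=4$. The rounding decisions and the comparisons between the kinds of values above are strict, so they persist. Scaling populations and capacities by a common factor makes the capacities integers. □

## 5 Analysis and Recommendations

For `open greedy`, the relevant scale for the pool size is $n/B$. Table 1 shows how the ratio grows once $n_c$ exceeds it.

**Table 1** Worst-case ratios for the relaxed gain.

| $n_c$ as a multiple of $n/B$ | 1 | 2 | 4 | 10 | 25 | $\infty$ |
|---|---|---|---|---|---|---|
| Stored-value rule (exact) | 0 | 0.333 | 0.467 | 0.562 | 0.603 | 0.632 |
| Any deterministic pool rule (upper bound) | 0 | 0.393 | 0.528 | 0.593 | 0.617 | 0.632 |

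The recommendation $n_c\approx0.005\,n$ of [13] corresponds to $\rho=200/B$. Theorem 3.1 supports it for budgets well above 200 and gives no guarantee for $B\le200$. If $B$ is a fixed fraction of $n$, a pool of constant size suffices. For example, at $B=n/2$, the choices $n_c=5$ and $n_c=50$ guarantee $0.38$ and $0.60$ for every $n$.

If a guarantee in expectation is acceptable, uniformly random pools achieve $1-1/e-e^{-1/\rho}$ [10]. For small $\rho$, this exceeds the bound of Section 3.3 for all deterministic pool rules.

For `close greedy` under sufficient capacity, the pool need not grow with the instance. Its contribution to the bound of Theorem 4.1 is $2Z_0/n_c$ for all $n$ and $B$.

## 6 Conclusion

We have quantified the worst-case cost of outdated evaluations for both greedy heuristics of [13]. Both guarantees rest on the fact that a poor choice forces all $n_c$ stored values in the pool to move. For `open greedy` with exact relaxed evaluations, this acts as a delay and gives the exact gain ratio $1-1/E(\rho)$. For `close greedy` under sufficient capacity, the quadratic objective limits the total upward movement and gives the best possible coefficient $1+2/n_c$.

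Three questions remain. First, Section 3 does not cover the heuristic evaluations of [13, Procedure 5], and its matching instances need large $B$ and $n_c$, so the ratio at a fixed small $n_c$ may be better. Second, the best ratio of a deterministic pool rule lies between $1-1/E(\rho)$ and $1-e^{\rho-1}$, and we do not know its value. Third, under sufficient capacity, we place the approximation ratio of `close greedy` with the start of Lemma 4.2 only between $1+2/n_c$ and $3+4/n_c$.

## References

1. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.
2. A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
3. R. Bellman and K. L. Cooke. *Differential-Difference Equations*. Academic Press, 1963.
4. N. Buchbinder, M. Feldman, and R. Schwartz. Comparing apples and oranges: Query trade-off in submodular maximization. *Mathematics of Operations Research*, 42, 2017.
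5. G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser. Location of bank accounts to optimize float. *Management Science*, 23, 1977.
6. A. A. Kuehn and M. J. Hamburger. A heuristic program for locating warehouses. *Management Science*, 9, 1963.
7. A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. *AISTATS*, 2021. arXiv:2009.04979.
8. W. Li, M. Feldman, E. Kazemi, and A. Karbasi. Submodular maximization in clean linear time. *NeurIPS*, 2022. arXiv:2006.09327.
9. M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. In *Optimization Techniques*. Springer, 1978.
10. B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. *AAAI*, 2015. arXiv:1409.7938.
11. G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3, 1978.
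12. G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.
13. M. Schmidt and B. Singh. The Balanced Facility Location Problem: Complexity and heuristics. *INFORMS Journal on Computing*. doi:10.1287/ijoc.2024.0693. Algorithm numbers refer to the 2024 preprint.
14. C. Schmitt and B. Singh. Quadratic optimization models for balancing preferential access and fairness: Formulations and optimality conditions. *INFORMS Journal on Computing*, 2024. doi:10.1287/ijoc.2022.0308.
15. D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62, 1993.
16. B. Singh. Supermodularity, curvature, and convex relaxations in a class of quadratic binary optimization problems. Optimization Online, 2025.
17. D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.
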